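# Surviving Edges in Template-Based Image Reconstruction with a Total Variation Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumayer and Topalovic add a source term with total variation penalty to diffeomorphic image reconstruction, so that template and target may have different topologies. We prove an obstruction to removing structures in this way, in their planar setting with $H^3$ velocities and finitely many, at least two, projection directions. Suppose that the sinogram of a BV target is continuous and is corrupted by Brownian noise of any positive amplitude. Then almost surely, for all regularization parameters and all local minimizers, the source is continuous on a dense subset of every deformed $C^3$ edge of the template. Hence, each object with such edges leaves a peak of full contrast. For binary templates, neither Betti number, counted by prominent peaks, can decrease. For generic $C^2$ edges, the same holds for arbitrary data measured by detector cells, smooth blurring or finitely many Fourier samples. The known weak convergence for vanishing noise improves to strong $L^2$ convergence, but not to strict convergence in BV. Finally, if the template is the indicator function of a smooth object and the target is empty, the worst-case $L^2$ error at noise level $\delta$ is at least $c\delta^{4/5}$, provided that the ratio of source weight to deformation weight is bounded. Without a template, the error is $O(\delta)$.

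## 1 Introduction

In computed tomography with few projection directions, an earlier scan can compensate for missing data. Indirect image matching uses this scan as a template and deforms it until it fits the measurements [8, 13]. Since diffeomorphisms preserve topology, a source term has been added to account for structures that appear or disappear [11, 15]. These two tasks are different. To insert an object, the source must place new edges approximately right. To delete one without a trace, it must reproduce edges of the deformed template exactly, with the opposite sign. Any mismatch leaves a thin structure of high contrast. This paper identifies conditions under which such a mismatch is unavoidable.

**Reconstruction model.** We use the specific setting of Neumayer and Topalovic [15, Sec. 3]. Let $\Omega=(0,1)^2$ and $\mathcal V=L^2([0,1],H_0^3(\Omega,\mathbb R^2))$, and let $\varphi_v$ be the flow of $v\in\mathcal V$ at time one. For a template $T$ and a source $z\in L^2(\Omega)$, set
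$$u_v=T\circ\varphi_v^{-1},\qquad R_{v,z}=u_v+z,\qquad \mathcal E_1(v)=\frac12\int_0^1\!\!\int_\Omega|\nabla^3v|^2\,dx\,dt .$$
Given a bounded linear operator $K$ from $L^2(\Omega)$ into a Hilbert space $Y$, data $g\in Y$ and weights $\lambda_1,\lambda_2>0$, the reconstruction $R=R_{v,z}$ is obtained by minimizing
$$J_{\lambda,g}(v,z)=\tfrac12\|KR_{v,z}-g\|^2+\lambda_1\mathcal E_1(v)+\lambda_2\operatorname{TV}(z).\tag{1}$$
Minimizers exist if $K$ does not annihilate constants [15, Thm. 3.2]. Moreover, [15, Thm. 3.4] gives weak subsequential convergence for vanishing noise under a parameter rule with $\lambda_2/\lambda_1\to c>0$. These theorems make no assertion about the topology of $R$. In the experiments of [15] that display a recovered change of topology, the target contains an additional object or hole.

**Earlier work.** Much more is known for total variation regularization without a template. The total variations of the reconstructions converge [1], [12, Lem. 1]. Under a source condition, their level lines converge in Hausdorff distance, as shown in [6] for denoising and in [12] for general linear operators. For denoising, the jumps of the solution are contained in those of the data [5, 16, 7]. We ask the opposite question, namely whether the source can jump on a prescribed curve.

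Penalties on the difference to a prior image are also common in medical physics [9]. There, it is known that too large a weight can hide anatomical changes, and rules for choosing the weight have been developed [17]. The topological obstruction below holds for every weight.

**Contributions.** Our main result concerns the Radon transform with $p\ge2$ directions, a continuous exact sinogram of bounded variation, and Brownian noise. Almost surely, the source does not cancel any piece of a deformed $C^3$ edge of positive length (Theorem 3.3). Consequently, $k$ disjoint template objects of contrast $a$ with such edges force $k$ disjoint peaks of prominence at least $a$ in the reconstruction (Theorem 3.5). The null set is independent of the template, the target, the noise amplitude and the parameters. In particular, data-driven parameter rules are covered. For binary images, this excludes the recovery of the correct topology whenever the number of components or holes decreases. Theorem 3.4 is a deterministic counterpart for generic $C^2$ edges and operators such as strip integrals. It also applies to exact data.

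Next, we examine how far the convergence result of [15] can be improved. Standard arguments give strong convergence in $L^2$, and the limit is the target if the number of directions tends to infinity. The topological defect nevertheless remains at every step, and the total variations need not converge to that of the target (Theorem 4.1). For a deleted smooth object and bounded $\lambda_2/\lambda_1$, we prove the worst-case lower bound $c\delta^{4/5}$, without any source condition (Theorem 4.2). To our knowledge, these are the first lower bounds for the model (1).

The mechanism behind the main result is a mismatch of regularity. As in [5, 6, 12], the curvature of the level lines of $z$ is the backprojected residual, which inherits the roughness of the noise. In contrast, a deformed edge has curvature in $H^{1/2}$, a space that Brownian motion just fails to belong to.

**Outline.** Section 2 collects facts on flows, level lines and the Radon transform. The results on edges and topology are proved in Section 3, and those on convergence in Section 4. Section 5 lists what remains open.

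## 2 Preliminaries

For functions of bounded variation, we follow [2]. We write $P(E)=\operatorname{TV}(1_E)$ for the perimeter in $\Omega$. Limits of measurable functions are essential limits, and a function is called *continuous at $x$* if it has such a limit at $x$. Local minimizers of (1) refer to the norm of $\mathcal V\times L^2(\Omega)$ and are required to have finite energy.

**Diffeomorphisms.** We extend velocities by zero to $\mathbb R^2$. By [3, Thm. 4.4 and Lem. 3.5], $\varphi_v$ is a $C^1$ diffeomorphism, and the map $v\mapsto\varphi_v-\mathrm{Id}\in H^3$ is continuous and bounded on bounded sets. The same holds for $\varphi_v^{-1}$, which is the flow of the time-reversed field. If $v_n\rightharpoonup v$, then $\varphi_{v_n}^{\pm1}\to\varphi_v^{\pm1}$ uniformly and $u_{v_n}\to u_v$ in $L^2$ [15, Sec. 2]. By the $H^3$ bound, the flows also converge in $C^1$.

A *$C^k$ arc* is an injective map $\gamma_0\in C^k([0,1],\overline\Omega)$ with $\gamma_0'\ne0$ and $\gamma_0((0,1))\subset\Omega$, or the image of such a map. The curvature of a regular curve $\gamma\in H^2$ is $\kappa_\gamma=\det(\gamma',\gamma'')/|\gamma'|^3$.

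**Lemma 2.1 (Curvature of deformed arcs).** *Let $\gamma_0$ be a $C^3$ arc and $\psi=\varphi_v^{\pm1}$. Then $\gamma=\psi\circ\gamma_0$ is a regular curve in $H^2\subset C^{1,1/2}$, and $\kappa_\gamma\in H^{1/2}(0,1)$. Both norms are bounded for bounded $v$, and $\gamma\in H^2$ depends continuously on $v$.*

*Proof.* By the trace theorem, $f\mapsto f\circ\gamma_0$ is bounded from $H^1(\mathbb R^2)$ to $H^{1/2}(0,1)$. Approximating $\psi$ by smooth maps gives
$$\gamma''=\nabla^2\psi(\gamma_0)[\gamma_0',\gamma_0']+\nabla\psi(\gamma_0)\gamma_0''.$$
Multiplication by a function in $H^1(0,1)$ is bounded on $H^{1/2}(0,1)$. Hence $\gamma''\in H^{1/2}$. Since $\gamma'/|\gamma'|^3\in H^1$, also $\kappa_\gamma\in H^{1/2}$. The bounds and the continuity follow from those for $\varphi_v^{\pm1}$. ∎

**Total variation.** For $f\in\mathrm{BV}$ and an orientation-preserving $C^1$ diffeomorphism $\psi$, it holds that
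$$D(f\circ\psi^{-1})=\psi_\#\big(\operatorname{cof}(\nabla\psi)\,Df\big).\tag{2}$$
If $(v,z)$ is a local minimizer of (1), then $z$ minimizes the convex functional $J_{\lambda,g}(v,\cdot)$. This is equivalent to
$$\eta:=\lambda_2^{-1}K^*(g-KR)\in\partial\operatorname{TV}(z).\tag{3}$$
The following consequences of (3) are standard, see [5, 6, 12]. Set $\Psi(q)=q/\sqrt{1+q^2}$.

**Lemma 2.2 (Level lines).** *Let $\eta\in\partial\operatorname{TV}(z)\cap L^\infty(\Omega)$.*

1. *For every $\alpha\in\mathbb R$, the set $\{z>\alpha\}$ agrees a.e. with an open set $E_\alpha$ that has $C^1$ boundary $L_\alpha=\Omega\cap\partial E_\alpha$ in $\Omega$.*
2. *Suppose that, locally and in orthonormal coordinates $(s,y)$, we have $E_\alpha=\{y>f(s)\}$ and $\eta$ is continuous. Then $f\in C^2$ and*
$$\Psi(f')'(s)=\eta(s,f(s)).\tag{4}$$
3. *The function $z$ is bounded, and it is continuous at every point of $\Omega\setminus\bigcup_{\alpha\in\mathbb Q}L_\alpha$.*

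*Proof.* We have $\int\eta f\le\operatorname{TV}(f)$ for all $f\in L^2$, with equality for $f=z$. In particular, $\int\eta=0$. The coarea and layer-cake formulas give $P(E_\alpha)=\int_{E_\alpha}\eta$ for a.e. $\alpha$, and lower semicontinuity extends this to all $\alpha$. Thus, $E_\alpha$ minimizes $P(E)-\int_E\eta$. For bounded $\eta$, such a set is a $(\Lambda,r_0)$-minimizer of the perimeter. In the plane, these have $C^1$ boundary [14, Thms. 21.8 and 28.1]. Equation (4) is the Euler–Lagrange equation. It shows that $\Psi(f')\in C^1$, so $f\in C^2$.

Let $m_\alpha=\min(|E_\alpha|,|\Omega\setminus E_\alpha|)$. The relative isoperimetric inequality yields $c\sqrt{m_\alpha}\le P(E_\alpha)\le\|\eta\|_\infty m_\alpha$. Since $m_\alpha\to0$ as $|\alpha|\to\infty$, we get $m_\alpha=0$ for large $|\alpha|$, so $z$ is bounded. If $z$ is not continuous at $x$, some rational $\alpha$ lies strictly between its lower and upper limits at $x$. Then $x\in L_\alpha$. ∎

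**Radon transform.** Let $\theta_1,\dots,\theta_p$, $p\ge2$, be pairwise non-parallel unit vectors. Set $\pi_jx=\theta_j\cdot x$ and $I_j=\pi_j(\Omega)$, and call the lines $\{\pi_j=s\}$ *rays*. Unless stated otherwise, $Y=\prod_jL^2(I_j)$ and $K=(K_1,\dots,K_p)$, where
$$K_jf(s)=\int_{\mathbb R}\bar f(s\theta_j+t\theta_j^\perp)\,dt,\qquad K^*q=\sum_{j=1}^pq_j\circ\pi_j,$$
and $\bar f$ is the extension of $f$ by zero. For $f\in\mathrm{BV}(\Omega)$, we have $K_jf\in\mathrm{BV}(\mathbb R)$ with
$$D(K_jf)=(\pi_j)_\#(\theta_j\cdot D\bar f).\tag{5}$$
In particular, $K_jf$ is continuous on $I_j$ unless $f$ jumps on a subset of positive length of some ray.

## 3 Topological Properties

First, we prove in two settings that the source is continuous on a dense part of each deformed edge. Then, we derive the topological consequences.

**Brownian noise.** Let $W=(W_1,\dots,W_p)$ consist of independent Brownian motions on the intervals $\overline{I_j}$. We call a measurable function $f$ on a compact interval *tame* if
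$$h^{-1/2}\big(f(\cdot+h)-f\big)\to0\quad\text{in measure as }h\downarrow0 .$$
Tame functions form a vector space. It contains BV, since $\|f(\cdot+h)-f\|_1=O(h)$ for $f\in\mathrm{BV}$. It also contains $H^{1/2}$. Indeed, after extending $f$ to $H^{1/2}(\mathbb R)$, Plancherel's theorem, the bound $|e^{ih\xi}-1|^2\le2h|\xi|$ and dominated convergence give $\|f(\cdot+h)-f\|_2^2=o(h)$.

The deformed edges depend on the noise. We therefore need a statement that holds for all curves simultaneously.

**Lemma 3.1 (Roughness along all curves).** *Let $X=K^*W$. Almost surely, for every regular $C^{1,1/2}$ curve $\gamma$ in $\overline\Omega$ and every tame function $f$ on its parameter interval, the set $\{X\circ\gamma=f\}$ has measure zero.*

*Proof.* As $\theta_1,\theta_2$ span $\mathbb R^2$, the parameter interval splits into finitely many intervals on each of which $(\pi_1\gamma)'$ or $(\pi_2\gamma)'$ has no zero. By rescaling and symmetry, it suffices to consider the increasing families
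$$\mathcal G_M=\big\{\gamma\colon[0,1]\to\overline\Omega:\ \|\gamma\|_{C^{1,1/2}}\le M,\ |(\pi_1\gamma)'|\ge1/M\big\},\qquad M\in\mathbb N.$$
Fix $M$. For $\gamma\in\mathcal G_M$ and $a\in[0,1/n)$, consider the increments
$$\Delta_k=X\big(\gamma(a+\tfrac kn)\big)-X\big(\gamma(a+\tfrac{k-1}n)\big),\qquad k=1,\dots,n-1 .$$
Conditionally on $W_2,\dots,W_p$, they are independent Gaussians of variance at least $1/(Mn)$. Each of them lies in $[-\varepsilon n^{-1/2},\varepsilon n^{-1/2}]$ with conditional probability at most $\varepsilon\sqrt M$. For sufficiently small $\varepsilon=\varepsilon(M)$, the probability that at least $n/M$ of them do so is therefore at most
$$2^n(\varepsilon\sqrt M)^{n/M}\le e^{-n}.\tag{6}$$

Linear interpolation at $m$ equidistant nodes approximates $\gamma\in\mathcal G_M$ with uniform error $O(m^{-3/2})$. Take $m$ of order $n^{5/6}$ and round the nodal values. This shows that $\mathcal G_M$ contains an $n^{-5/4}$-net for the uniform norm with $\exp(O(n^{5/6}\log n))$ elements. We apply (6) to the curves in this net and to the $n$ offsets $a\in n^{-2}\mathbb Z\cap[0,1/n)$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

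Almost surely, $X$ is Hölder continuous with exponent $9/20$. Passing from an arbitrary pair $(\gamma,a)$ to the nearest pair considered above thus changes each $\Delta_k$ by $O(n^{-9/16})=o(n^{-1/2})$. So for large $n$ and all $(\gamma,a)$, fewer than $n/M$ increments have modulus at most $\frac\varepsilon2n^{-1/2}$. Integration over $a$ gives
$$\big|\{t\in[0,1-\tfrac1n]:\ |X(\gamma(t+\tfrac1n))-X(\gamma(t))|\le\tfrac\varepsilon2n^{-1/2}\}\big|\le\tfrac1M .\tag{7}$$

Let $A=\{X\circ\gamma=f\}$. Since $f$ is tame, the set in (7) contains $A\cap(A-\frac1n)$ up to measure $o(1)$. As $|A\cap(A-\frac1n)|\to|A|$, we obtain $|A|\le1/M$. Letting $M\to\infty$ concludes the proof. ∎

To use (4) along rays, we need $\eta$ to be continuous. We follow the idea of [16, 7] that a jump produces a kink of the data term under inner variations. Here, the deformed template and the source are varied together.

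**Lemma 3.2 (Continuity of the fitted sinogram).** *Let $T\in\mathrm{BV}(\Omega)$ and $g_j\in C(\overline{I_j})$ for all $j$. If $(v,z)$ is a local minimizer of (1), then each $K_jR$ is continuous on $I_j$.*

*Proof.* Let $\psi_\tau$ be the flow of $w\in C_c^\infty(\Omega,\mathbb R^2)$, and set
$$v^\tau(t)=\tau w+\big(\nabla\psi_{t\tau}\,v(t)\big)\circ\psi_{t\tau}^{-1},\qquad z^\tau=z\circ\psi_\tau^{-1}.$$
Then $\varphi_{v^\tau}=\psi_\tau\circ\varphi_v$, so the associated reconstruction is $R^\tau=R\circ\psi_\tau^{-1}$. Moreover, $(v^\tau,z^\tau)\to(v,z)$ as $\tau\to0$. After the substitution $x=\psi_{t\tau}(y)$, the integrand of $\mathcal E_1(v^\tau)$ is a quadratic polynomial in $v,\dots,\nabla^3v$ with coefficients that are smooth in $(\tau,t,y)$. Hence, $\mathcal E_1(v^\tau)$ is differentiable in $\tau$. By (2), so is $\operatorname{TV}(z^\tau)$.

Write $D\bar R=\sigma\mu$ with $\mu=|D\bar R|$. Set $m_j=\theta_j\cdot D\bar R$ and $a_j(\tau,x)=\theta_j\cdot\operatorname{cof}(\nabla\psi_\tau(x))\sigma(x)$. If $G_j\in C^1$ is a primitive of $g_j$, then (2) and (5) give
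$$\langle K_jR^\tau,g_j\rangle=-\int G_j(\pi_j\psi_\tau(x))\,a_j(\tau,x)\,d\mu(x),$$
which is again differentiable in $\tau$.

For compactly supported $f\in\mathrm{BV}(\mathbb R)$, two integrations by parts yield the classical identity $\|f\|_2^2=-\frac12\iint|s-s'|\,dDf(s)\,dDf(s')$. Therefore,
$$\|K_jR^\tau\|^2=-\frac12\iint|\pi_j(\psi_\tau(x)-\psi_\tau(y))|\,a_j(\tau,x)\,a_j(\tau,y)\,d\mu(x)\,d\mu(y).$$
The integrand is uniformly Lipschitz in $\tau$, and it is differentiable at $\tau=0$ if $\pi_jx\ne\pi_jy$. By dominated convergence,
$$\lim_{\tau\downarrow0}\frac{\|K_jR^\tau\|^2+\|K_jR^{-\tau}\|^2-2\|K_jR\|^2}{\tau}=-Q_j(w),$$
where
$$Q_j(w)=\iint_{\{\pi_jx=\pi_jy\}}|\pi_j(w(x)-w(y))|\,dm_j(x)\,dm_j(y).$$
Local minimality now implies $\sum_jQ_j(w)\le0$. The $Q_j$ are continuous on $L^1(\mu)$, so this extends to bounded Borel fields $w$ that vanish outside $\Omega$.

Fix $s\in I_1$ and $\ell=\{\pi_1=s\}$. The measure $\mu$ has no atoms, and $\ell\cap\partial\Omega$ consists of two points. Hence, there is a Borel set $A\subset\ell\cap\Omega$ with $m_1(A)=m_1(\ell)/2$. For $w=\theta_11_A$, we get
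$$Q_j(w)=2|\theta_j\cdot\theta_1|\int_Am_j\big(\{\pi_j=\pi_jx\}\setminus A\big)\,dm_j(x).$$
If $j\ne1$, then $\pi_j$ is injective on $A$, and only countably many lines $\{\pi_j=s'\}$ carry mass. Thus, $Q_j(w)=0$. It follows that $m_1(\ell)^2/2=Q_1(w)\le0$. By (5), $K_1R$ has no jump at $s$. The other directions are treated in the same way. ∎

**Theorem 3.3 (No cancellation under Brownian noise).** *For almost every $W$, the following holds. Let $T\in\mathrm{BV}(\Omega)$, $\delta,\lambda_1,\lambda_2>0$, and*
$$g=g^0+\delta W\quad\text{with}\quad g^0_j\in C(\overline{I_j})\cap\mathrm{BV}(I_j).$$
*Let $(v,z)$ be a local minimizer of (1), let $\gamma_0$ be a $C^3$ arc, and set $\gamma=\varphi_v\circ\gamma_0$. Then the set of $t\in(0,1)$ for which $z$ is continuous at $\gamma(t)$ is dense, and it contains almost every $t$ with $\kappa_\gamma(t)\ne0$.*

*Proof.* Fix $W$ as in Lemma 3.1. The sets $Z_j=\{(\pi_j\gamma)'=0\}$ are closed, so $O=(0,1)\setminus\bigcup_j\partial Z_j$ is open and dense. Almost everywhere on $Z_j$, we have $(\pi_j\gamma)''=0$ and hence $\kappa_\gamma=0$. It therefore suffices to prove that $z$ is continuous at $\gamma(t)$ for a.e. $t$ in every compact interval $I\subset O$.

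By Lemma 3.2 and (5), the functions $b_j=K_jR-g_j^0$ are continuous and of bounded variation. Hence,
$$\eta=\lambda_2^{-1}\Big(\delta X-\sum_jb_j\circ\pi_j\Big)$$
is bounded and continuous, and Lemma 2.2 applies.

Fix $\alpha$ and let $A=\{t\in I:\gamma(t)\in L_\alpha\}$. Locally, $L_\alpha$ is the graph of a $C^2$ function $f$. In the corresponding coordinates, the $H^2$ function $\gamma_2-f\circ\gamma_1$ vanishes on $A$. Its first and second derivatives thus vanish a.e. on $A$. Together with (4), this gives $|\kappa_\gamma|=|\eta\circ\gamma|$ a.e. on $A$. Consequently, at almost every point of $A$, the function $X\circ\gamma$ agrees with one of the two functions
$$\delta^{-1}\Big(\pm\lambda_2\kappa_\gamma+\sum_jb_j\circ\pi_j\circ\gamma\Big).\tag{8}$$

On $I$, each $\pi_j\circ\gamma$ is strictly monotone or constant, so the sum in (8) has bounded variation. By Lemma 2.1, $\kappa_\gamma\in H^{1/2}$. Both functions in (8) are therefore tame, and Lemma 3.1 yields $|A|=0$. Taking the union over $\alpha\in\mathbb Q$, the claim follows from Lemma 2.2(3). ∎

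The theorem applies to $g^0=KU$ for every target $U\in\mathrm{BV}(\Omega)$ with continuous sinogram. It also covers stationary Gaussian noise with exponential correlation, since an Ornstein–Uhlenbeck path is a Brownian path plus a $C^1$ function.

**Arbitrary data.** The mismatch of regularity can also come from the template. We call a $C^2$ arc *irregular* if its curvature belongs to $H^{1/2}$ on no subinterval. Such arcs are generic in $C^2$ in the sense of Baire. Indeed, for fixed $I$ and $M$, the condition $\|\kappa\|_{H^{1/2}(I)}\le M$ is closed. For any small $\varepsilon>0$ and large $\omega$, it is destroyed by a local transversal perturbation of the form $\varepsilon\omega^{-2}\sin(\omega t)$.

**Theorem 3.4 (No cancellation of irregular edges).** *Let $K\colon L^2(\Omega)\to Y$ be a bounded linear operator such that every $K^*q$ is bounded and of class $C^1$ outside finitely many lines. Let $T\in L^2(\Omega)$, $g\in Y$, $\lambda_1,\lambda_2>0$ and $v\in\mathcal V$ be arbitrary, and let $z$ minimize $J_{\lambda,g}(v,\cdot)$. Then, for every irregular arc $\Gamma$, the source $z$ is continuous on a dense subset of $\varphi_v(\Gamma)$.*

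*Proof.* By (4), the level lines of $z$ are of class $C^3$ outside finitely many lines. By Lemma 2.2(3), the discontinuity points of $z$ are therefore covered by countably many $C^3$ arcs.

Suppose that a subarc of $\varphi_v(\Gamma)$ consists of discontinuity points. By Baire's theorem, a smaller subarc lies in a single $C^3$ arc. Lemma 2.1 with $\psi=\varphi_v^{-1}$ shows that the corresponding piece of $\Gamma$ has curvature in $H^{1/2}$. This property is invariant under $C^1$ changes of the parameter, so it contradicts the irregularity of $\Gamma$. ∎

The assumption on $K$ holds for finitely many strip integrals, which model a detector with finitely many cells. It also holds for convolution with a $C^1$ kernel and for finitely many Fourier coefficients.

**Counting objects.** Let $T\in\mathrm{BV}(\Omega)\cap L^\infty(\Omega)$. An open set $B\subset\Omega$ is a *bright object of contrast $a>0$* if the following two conditions hold:

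- The set $\Omega\cap\partial B$ is nonempty and is the part in $\Omega$ of a finite union of arcs, called the *edges* of $B$.
- At all but finitely many $x\in\Omega\cap\partial B$, both $B$ and $\Omega\setminus\overline B$ accumulate, and $T$ has limits $T^+(x)$ and $T^-(x)$ from these two sets with $T^+(x)-T^-(x)\ge a$.

A *dark* object is a bright object of $-T$.

For $f\in L^\infty(\Omega)$, let $f_*(x)=\operatorname{ess\,liminf}_{y\to x}f(y)$, which is lower semicontinuous. A *$b$-peak* of $f$ is a connected component of some set $\{f_*>\alpha\}$ on which $f_*$ exceeds $\alpha+b$ somewhere. Let $N_b(f)$ be the supremum of the number of pairwise disjoint $b$-peaks. This count disregards oscillations of height at most $b$. For Morse functions, it is the number of bars longer than $b$ in the degree-zero persistence barcode of the superlevel sets, see [10] for this notion.

**Theorem 3.5 (Survival of objects).** *Let $T\in\mathrm{BV}(\Omega)\cap L^\infty(\Omega)$ have $k$ pairwise disjoint bright objects of contrast $a$. Assume either the setting of Theorem 3.3 with $C^3$ edges, or that of Theorem 3.4 with irregular edges. Then*
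$$N_b(R)\ge k\qquad\text{for all }0<b<a .$$
*For dark objects, the same holds with $-R$ in place of $R$.*

*Proof.* It suffices to find a $b$-peak inside $B_v=\varphi_v(B)$ for every bright object $B$. Let $S=\Omega\cap\partial B_v$. Let $G\subset S$ consist of the points at which $z$ is continuous, with the images of the finitely many exceptional points removed. By Theorem 3.3 or 3.4, $G$ is dense in $S$. At each $x\in G$, the reconstruction has limits $R^+(x)$ from $B_v$ and $R^-(x)$ from $\Omega\setminus\overline{B_v}$, and $R^+(x)-R^-(x)\ge a$.

Set $\alpha=\sup_GR^-$, which is finite by Lemma 2.2(3). Then $R_*\le\alpha$ on $G$. By density and lower semicontinuity, $R_*\le\alpha$ on all of $S$.

Choose $x\in G$ with $R^-(x)>\alpha-(a-b)$. Then $R^+(x)>\alpha+b$, so $R_*(y)>\alpha+b$ at some $y\in B_v$ near $x$. The component of $\{R_*>\alpha\}$ containing $y$ does not meet $S$. Hence, it is a $b$-peak contained in $B_v$. ∎

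**Corollary 3.6 (Monotonicity of Betti numbers).** *Let $T=1_B$, where $B\Subset\Omega$ is a nonempty open set with Lipschitz, piecewise $C^3$ boundary and Betti numbers $\beta_0,\beta_1$. In the setting of Theorem 3.3, it holds for all $0<b<1$ that*
$$N_b(R)\ge N_b(T)=\beta_0,\qquad N_b(-R)\ge N_b(-T)=\beta_1+1 .$$

*Proof.* The $\beta_0$ components of $B$ are bright objects of contrast one. The $\beta_1+1$ components of $\Omega\setminus\overline B$ are dark objects of contrast one. ∎

Thus, if a binary target has fewer components or fewer holes than the template, no reconstruction in this setting has the peak counts of the target, for any threshold $0<b<1$. This includes deleting one of several objects, merging two objects, filling a hole and opening a ring.

**Remark 3.7.** Neither the number nor the height of the peaks can be improved. A global minimizer satisfies $\|KR-g\|\le\|KT-g\|$. Since $\eta$ has mean zero, (3) and the Poincaré inequality give
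$$\operatorname{TV}(z)=\int\eta z\le C\lambda_2^{-1}\|KT-g\|\operatorname{TV}(z).$$
For $\lambda_2>C\|KT-g\|$, the source is therefore constant, and $N_b(\pm R)=N_b(\pm T)$ for all $b$.

## 4 Regularizing Properties

We now return to the convergence result [15, Thm. 3.4].

**Mode of convergence.** Let $\theta_1,\theta_2,\dots$ be pairwise non-parallel, and let $K^n$ use the first $p_n$ of these directions, where $p_n\ge2$ is nondecreasing. Constant $p_n$ is the situation of [15]. Part 1 of the next theorem follows by standard arguments. We include it to show that Theorem 3.5 applies to reconstructions that converge strongly to the true target.

**Theorem 4.1 (Convergence for vanishing noise).** *Let $T,U\in\mathrm{BV}(\Omega)$, and assume that*
$$\lambda_{1,n}\to0,\qquad\lambda_{2,n}/\lambda_{1,n}\to c>0,\qquad\|g_n-K^nU\|^2/\lambda_{1,n}\to0 .$$
*Let $(v_n,z_n)$ be corresponding minimizers of (1), with reconstructions $R_n$.*

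1. *Along a subsequence, $v_n\to v^*$ in $\mathcal V$, while $z_n\to z^*$ and $R_n\to R^*=R_{v^*,z^*}$ in $L^2(\Omega)$. It holds that $K^nR^*=K^nU$ for all $n$. If $p_n\to\infty$, then $R^*=U$.*
2. *Assume in addition that all $K_jU$ are continuous, that $g_n=K^nU+\delta_n(W_1,\dots,W_{p_n})$ with $\delta_n>0$, and that $DT$ is concentrated on finitely many $C^3$ arcs. Let $F^*$ be the part of their images under $\varphi_{v^*}$ where the curvature vanishes. Then almost surely, along this subsequence,*
$$\liminf_{n\to\infty}\operatorname{TV}(R_n)\ge\operatorname{TV}(u_{v^*})+\operatorname{TV}(z^*)-2|Du_{v^*}|(F^*).\tag{9}$$

*Proof.* Call a pair $(\hat v,\hat z)$ *exact* if $K^nR_{\hat v,\hat z}=K^nU$ for all $n$. An example is $(0,U-T)$. Comparison with exact pairs gives $K_jR_n\to K_jU$ for every direction in use, and
$$\limsup_{n\to\infty}\big(\mathcal E_1(v_n)+c\operatorname{TV}(z_n)\big)\le\mathcal E_1(\hat v)+c\operatorname{TV}(\hat z).\tag{10}$$
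Since $\int R_n=\int K_1R_n$, the means of the $z_n$ are bounded. Along a subsequence, $v_n\rightharpoonup v^*$, and $z_n\to z^*$ strongly in $L^1$ and weakly in $L^2$. The limit pair is exact, so we may insert it into (10). Lower semicontinuity of both terms then yields $\mathcal E_1(v_n)\to\mathcal E_1(v^*)$ and $\operatorname{TV}(z_n)\to\operatorname{TV}(z^*)$. In particular, $v_n\to v^*$ strongly.

Let $[f]_M$ be the truncation of $f$ at $\pm M$. By the coarea formula, $\operatorname{TV}(f)=\operatorname{TV}([f]_M)+\operatorname{TV}(f-[f]_M)$. Both summands are lower semicontinuous in $L^1$. Hence, the BV norm of $z_n-[z_n]_M$ converges to that of $z^*-[z^*]_M$, which is small for large $M$. Since $\mathrm{BV}\hookrightarrow L^2$ and $[z_n]_M\to[z^*]_M$ in $L^2$, we get $z_n\to z^*$ and thus $R_n\to R^*$ in $L^2$. If $p_n\to\infty$, the Fourier transform of $R^*-U$ is entire and vanishes on infinitely many lines through the origin. Therefore, $R^*=U$.

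For Part 2, let $S_n$ be the union of the arcs deformed by $\varphi_{v_n}$, and let $F_n\subset S_n$ be the part where the curvature vanishes. By Theorem 3.3, $z_n$ is continuous $\mathcal H^1$-a.e. on $S_n\setminus F_n$. Hence, $|Dz_n|(S_n\setminus F_n)=0$ by [2, Lem. 3.76], and
$$\operatorname{TV}(R_n)\ge|Du_{v_n}|(S_n\setminus F_n)+\operatorname{TV}(z_n)-|Du_{v_n}|(F_n).$$
By (2), the measures $|Du_{v_n}|$, pulled back to the original arcs, have uniformly convergent densities with respect to $|DT|\ll\mathcal H^1$. By Lemma 2.1, the curvatures converge in $L^2$. This implies $\operatorname{TV}(u_{v_n})\to\operatorname{TV}(u_{v^*})$ and $\limsup_n|Du_{v_n}|(F_n)\le|Du_{v^*}|(F^*)$, which proves (9). ∎

For example, let $T=1_B$ for a smooth set $B\Subset\Omega$, let $U=0$ and let $p_n\to\infty$. Then $z^*=-u_{v^*}$, and the right-hand side of (9) is twice the length of the curved part of $\varphi_{v^*}(\partial B)$, which is positive. Thus, $R_n\to0$ in $L^2$, but $\operatorname{TV}(R_n)\not\to0$.

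**Rate of convergence.** So far, we have not estimated the size of the defect. We do this for fixed $p$ and the empty target $U=0$, for which the data consist of noise with $\|g\|\le\delta$. Without a template, that is, for $T=0$, Remark 3.7 shows that $R$ is constant if $\lambda_2>C\delta$. Since $\|KR\|\le2\delta$, the error is then $O(\delta)$. With a template, this rate is lost.

**Theorem 4.2 (Lower bound for a deleted object).** *Let $T=1_B$, where $B\Subset\Omega$ is a nonempty open set with $C^\infty$ boundary, and let $M>0$. There exist $c,\delta_0>0$ with the following property. For all $0<\delta<\delta_0$ and all $\lambda_1,\lambda_2>0$ with $\lambda_2\le M\lambda_1$, there are data with $\|g\|\le\delta$ and a minimizer of (1) such that*
$$\|R\|_{L^2(\Omega)}\ge c\,\delta^{4/5}.$$

*Proof.* Suppose that the claim is false. Then there are sequences $\delta\to0$, $(\lambda_1,\lambda_2)$ and $r=o(\delta^{4/5})$ such that $\|R\|_2\le r$ for all minimizers with $\|g\|\le\delta$. We omit the sequence index, pass to subsequences freely, and denote by $c,C>0$ constants that do not depend on the index. We may assume that $r\ge\delta$ and that one of the following cases occurs:
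$$\text{(I)}\quad\lambda_2\le C\delta^{6/5},\qquad\qquad\text{(II)}\quad\lambda_2/\delta^{6/5}\to\infty .$$
In Case II, we enlarge $r$ so that also $r\ge\delta^2/\lambda_2$. This preserves $r=o(\delta^{4/5})$. As before, $B_v=\varphi_v(B)$.

*Step 1: Choice of the noise.* Since $v\mapsto P(B_v)$ is weakly sequentially continuous, the functional $\lambda_1\mathcal E_1(v)+\lambda_2P(B_v)$ has a minimizer $v_0$. It satisfies $\mathcal E_1(v_0)\le MP(B)$. In Case II, we set
$$\omega=\delta^{-3/5},\qquad g=\big(\tfrac\delta2\sin(\omega s),0,\dots,0\big),\qquad B'=B_{v_0}.$$

In Case I, we set $\omega=\sqrt r/\delta\to\infty$. The curves $\partial B_{v_0}$ converge in $C^1$. Their limit consists of closed curves, so it has a piece that is transversal to all rays. Near this piece, $B_{v_0}$ is the subgraph of a function $h_0$ of $s=\pi_1x$ on a fixed interval, and $h_0$ is bounded in $H^2$. Fix a cutoff $\chi_0$ in this interval that equals one on a subinterval. Define $B'$ by replacing $h_0$ with $h_0-e$, where $e=\varepsilon\delta\chi_0\sin(\omega s)$, and let
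$$g=K(1_{B_{v_0}}-1_{B'}).$$
Then $g_1=e$. By transversality, every ray meets $B_{v_0}\triangle B'$ in a set of length at most $C\varepsilon\delta$. Hence, $\|g\|\le\delta$ for a fixed small $\varepsilon$. Taylor's formula and integration by parts give
$$P(B')-P(B_{v_0})\le\int\Psi(h_0')'\,e+\frac12\int|e'|^2\le C\delta+C\delta^2\omega^2\le Cr .$$

In both cases, let $(v,z)$ be a minimizer for $g$. The data term of the competitor $(v_0,-1_{B'})$ is zero in Case I and at most $\delta^2\le\lambda_2r$ in Case II. Thus,
$$J_{\lambda,g}(v,z)\le\lambda_1\mathcal E_1(v_0)+\lambda_2\big(P(B_{v_0})+Cr\big).$$
This gives $\mathcal E_1(v)\le C$ and, by minimality of $v_0$,
$$\frac1{2\lambda_2}\|KR-g\|^2+\operatorname{TV}(z)\le P(B_v)+Cr .\tag{11}$$

*Step 2: The level lines follow the deformed edge.* We estimate a Bregman distance of the total variation, as in [4]. Let $B=\{\rho_0<0\}$, where $\rho_0$ is smooth and $\nabla\rho_0\ne0$ on $\{\rho_0=0\}=\partial B$. Then $\rho=\rho_0\circ\varphi_v^{-1}$ is bounded in $H^3(\Omega)$ and converges in $C^1$ to some $\rho^*$. The zero set $S$ of $\rho^*$ is a compact $C^1$ curve in $\Omega$ on which $\nabla\rho^*\ne0$. Near $S$, the field $\nu=\nabla\rho/|\nabla\rho|$ is bounded in $H^2$, hence in $C^{0,1/2}$.

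Let $\mathcal O\Subset\Omega$ be any sufficiently small fixed neighborhood of $S$. Set $\xi=\chi\nu$, where $\chi\in C_c^\infty(\mathcal O,[0,1])$ equals one near $S$. Since $z=R-1_{B_v}$,
$$\int\xi\cdot dDz=P(B_v)-\int R\operatorname{div}\xi\ge P(B_v)-Cr .\tag{12}$$
Write $Dz=\sigma|Dz|$. In $\mathcal O$, we have $1-\sigma\cdot\xi\ge\frac14|\sigma-\nu|^2$. Subtracting (12) from (11) yields
$$\frac1{\lambda_2}\|KR-g\|^2+|Dz|(\Omega\setminus\mathcal O)+\int_{\mathcal O}|\sigma-\nu|^2\,d|Dz|\le Cr .\tag{13}$$

*Step 3: Variation of the sinogram.* We call an open interval $I\Subset I_j$ a *window* if no ray $\{\pi_j=s\}$ with $s\in\overline I$ is tangent to $S$. The critical values of $\pi_j|_S$ form a compact null set by the one-dimensional Sard theorem. Hence, almost every $s\in I_j$ lies in a window.

Given a window $I$, define on $\Omega\cap\pi_j^{-1}(I)$ the field
$$w=\theta_j-\tilde\chi\,\frac{\theta_j\cdot\nu}{\theta_j^\perp\cdot\nu}\,\theta_j^\perp ,$$
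where the cutoff $\tilde\chi$ is supported close to $S$ and equals one on a smaller neighborhood $\mathcal O$. The field $w$ is continuous and bounded in $L^\infty\cap H^1$. It satisfies $w\cdot\theta_j=1$, and $w\cdot\nu=0$ in $\mathcal O$.

For $F\in\mathrm{BV}(\Omega)$ and $\zeta\in C_c^1(I)$, we have $\int K_jF\,\zeta'=\int_\Omega F\,w\cdot\nabla(\zeta\circ\pi_j)$. We integrate by parts and bound the boundary term by the trace inequality in a collar of $\partial\Omega$. This gives
$$\|K_jF\|_{\mathrm{BV}(I)}\le C\big(\|F\|_2+|DF|(\Omega\setminus\mathcal O)+|\nu^\perp\cdot DF|(\mathcal O)\big).\tag{14}$$
As $\nu^\perp\cdot D1_{B_v}=0$, the bound (13) and the Cauchy–Schwarz inequality imply
$$\|K_jR\|_{\mathrm{BV}(I)}\le C\sqrt r .\tag{15}$$

Below, we test with $\phi=\chi_1\sin(\omega s)$, where $0\le\chi_1\in C_c^\infty(I)$ is fixed and nonzero. Integration by parts shows that
$$\Big|\int q\phi\Big|\le C\omega^{-1}\|q\|_{\mathrm{BV}(I)}.\tag{16}$$

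*Step 4: Contradiction in Case I.* Here the noise must be fitted, but $R$ is too small to do so. Choose a window $I\subset\{\chi_0=1\}$ for $j=1$. Then $\int g_1\phi\ge c\delta$. By (13), $\|KR-g\|^2\le C\lambda_2r=o(\delta^2)$. Hence,
$$\int K_1R\,\phi\ge c\delta .\tag{17}$$

Let $\tau=\sqrt\delta$, let $\tilde z$ be the truncation of $z$ to $[-1+\tau,-\tau]$, and split $R=R'+R''$ with
$$R'=\tilde z+\tau+(1-2\tau)1_{B_v},\qquad R''=z-\tilde z-\tau+2\tau1_{B_v}.$$
We have $|R'|\le|R|$, and $R'=0$ wherever $|R|\le\tau$. Thus, $\|R'\|_1\le r^2/\tau=o(\delta)$.

The computation in (12) also gives $\operatorname{TV}(\tilde z)\ge(1-2\tau)P(B_v)-Cr$. By the coarea formula, $|Dz|=|D\tilde z|+|D(z-\tilde z)|$. Therefore, $D(z-\tilde z)=\sigma|D(z-\tilde z)|$, and by (11) this measure has mass at most $C(\tau+r)=o(1)$. Now, (13), (14) and the Cauchy–Schwarz inequality yield $\|K_1R''\|_{\mathrm{BV}(I)}=o(\sqrt r)$. With (16), we obtain
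$$\Big|\int K_1R\,\phi\Big|\le C\|R'\|_1+o(\sqrt r/\omega)=o(\delta),$$
which contradicts (17).

*Step 5: Selection of a level line in Case II.* The data are continuous, so Lemmas 3.2 and 2.2 apply. By (12) and (3),
$$c\le\operatorname{TV}(z)=\int\eta z\le Cr/\lambda_2,\qquad\text{so that}\qquad\lambda_2=o(\delta^{4/5}).\tag{18}$$
Choose $x^*\in S$ such that every $\pi_jx^*$ lies in a window. Almost every point of a piece of $S$ transversal to all rays has this property. By (15), in a fixed neighborhood of $x^*$,
$$|\eta|\le C\sqrt r/\lambda_2=o(1/r).\tag{19}$$

Let $\nu_\alpha$ be the unit normal of $L_\alpha$ pointing into $E_\alpha$. By (13) and the coarea formula, there is $\alpha\in(-\frac34,-\frac14)$ with
$$\int_{L_\alpha\cap\mathcal O}|\nu_\alpha-\nu|^2\,d\mathcal H^1\le Cr .\tag{20}$$
Since $|R|\ge\frac14$ on $(\Omega\setminus E_\alpha)\triangle B_v$, this set has measure at most $16r^2$.

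We claim that $\nu_\alpha-\nu\to0$ uniformly on $L_\alpha$ near $x^*$. Otherwise, $|\nu_\alpha-\nu|\ge\varepsilon_0$ at some point, for a fixed $\varepsilon_0>0$. By (4) and (19), $L_\alpha$ has curvature $o(1/r)$, and the fields $\nu$ are equicontinuous. Hence, $|\nu_\alpha-\nu|\ge\varepsilon_0/2$ on a piece of $L_\alpha$ whose length divided by $r$ tends to infinity. This contradicts (20).

Use the coordinates $s=\pi_1x$ and $y=\pm\theta_1^\perp\cdot x$, with the sign chosen such that $\partial_y\rho^*(x^*)>0$. In a small fixed rectangle $I\times I'$ around $x^*$, we have $B_v=\{y<h(s)\}$, where $h$ takes values in a fixed compact subset of $I'$. By the claim, the $y$-component of $\nu_\alpha$ is at least $c$ in this rectangle. Therefore, $E_\alpha=\{y>f(s)\}$ there, with a uniformly Lipschitz function $f\colon I\to\overline{I'}$.

We have $\|f-h\|_1\le16r^2$, so $f-h\to0$ uniformly. Thus, the graph of $f$ lies in $L_\alpha$, and the claim gives $f'-h'\to0$ uniformly. Using (20) and the $C^{0,1/2}$ bound for $\nu$, we obtain
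$$\|f-h\|_1+\|f-h\|_2^2\le Cr^2,\qquad\|f'-h'\|_2^2\le Cr+C\|f-h\|_1\le Cr .\tag{21}$$

*Step 6: Contradiction in Case II.* Here the noise bends the level line more than the deformed edge can follow. If the rectangle is small enough, each map $s\mapsto\pi_j(s,f(s))$ is monotone with values in a window. By (3), (4), (15) and (16),
$$\int\Psi(f')'\phi\ge\frac1{\lambda_2}\Big(c\delta-C\frac{\sqrt r}{\omega}\Big).$$
Since $\sqrt r/\omega=o(\delta)$, it follows from (18) that this is eventually at least $\delta^{1/5}$.

On the other hand, $\Psi(h')'$ is the curvature of $\partial B_v$ up to sign. By Lemma 2.1, it is bounded in $H^{1/2}(I)$. For $q=\chi_1\Psi(h')'$, a shift by $\pi/\omega$ gives
$$\Big|\int\Psi(h')'\phi\Big|\le\tfrac12\|q(\cdot+\pi/\omega)-q\|_1\le C\omega^{-1/2}.$$
Expand $\Psi(f')=\Psi(h')+\Psi'(h')(f'-h')+O(|f'-h'|^2)$. We integrate by parts once in the remainder and twice in the linear term. With (21), this yields
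$$\begin{aligned}\Big|\int\Psi(f')'\phi\Big|&\le C\big(\omega^{-1/2}+\omega\|h''\|_2\|f-h\|_2+\omega^2\|f-h\|_1+\omega\|f'-h'\|_2^2\big)\\&\le C\big(\omega^{-1/2}+\omega r+\omega^2r^2\big).\end{aligned}$$
As $\omega^{-1/2}=\delta^{3/10}$ and $\omega r=o(\delta^{1/5})$, the right-hand side is $o(\delta^{1/5})$. This contradiction concludes the proof. ∎

**Remark 4.3.** For the common choice $\lambda_2\asymp\delta$, still with $\lambda_2\le M\lambda_1$, the bound improves to $c\delta^{2/3}$. To see this, run Case II with $\delta^2/\lambda_2\le r=o(\delta^{2/3})$ and $\omega=\delta^{-2/3}$. Both (19) and $\sqrt r/\omega=o(\delta)$ remain valid. In Step 6, the lower bound is then a positive constant, while the upper bound tends to zero.

## 5 Conclusions

For the model (1), strong convergence to the target does not imply recovery of its topology. With piecewise $C^3$ edges, a continuous exact sinogram and Brownian noise, every object of the template survives as a peak of full contrast, for all parameters. The same holds for generic $C^2$ edges and arbitrary data from the operators of Theorem 3.4. For a deleted smooth object and a bounded ratio $\lambda_2/\lambda_1$, the template also makes the worst-case error polynomially larger.

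Our results concern continuous images, and the surviving structures may be thinner than a pixel. We do not know whether the exponent $4/5$ is optimal. Theorem 3.3 does not exclude cancellation on a nowhere dense set of points where the edge is tangent to a ray, although this does not affect the peak count. The topology of reconstructions for smooth edges combined with smooth data also remains open.
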